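\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vrob}{V_{\mathrm{rob}}}
\newcommand{\Vreg}{V_{\mathrm{reg}}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\conv}{conv}

\title{Regularization Recovers Mixed-feature Wasserstein Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers used for consequential decisions often rely on categorical features whose distribution changes after training. Wasserstein distributionally robust models guard against such changes. With categorical features, however, their natural formulation has exponentially many constraints, and their objective is known not to be an empirical loss plus a regularizer. In this paper, we show that regularization nevertheless recovers their \emph{optimum}, for all feature weights, radii, and dimensions. The regularizer is a weighted norm of the ranges of the coefficients. For the hinge loss the recovery is exact, and no other convex margin loss has this property. For logistic regression, if the robust optimal value is $H(p)$, where $H$ is the binary entropy, then the regularized solution has worst-case loss at most $H(\min\{2p,1/2\})$. This bound is sharp for every $p$. It follows that a weighted lasso is minimax optimal, in the same sense, when one knows only how likely each feature is to shift. In contrast, for any feature weights fixed in advance, there is a dataset on which the Wasserstein model, at every radius, has asymptotically no better log-loss than a coin toss under independent feature noise.
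\end{abstract}

\section{INTRODUCTION}

Linear classifiers remain a standard tool in healthcare, lending, and social services, since their predictions can be read off from one coefficient per feature. The data in these domains are largely categorical, and the way they are collected changes over time. Distributionally robust optimization (DRO) anticipates such changes by minimizing the worst expected loss over an ambiguity set, commonly a Wasserstein ball around the training distribution \citep{MEK18}.

For unbounded numerical features and fixed labels, this model is well understood. The worst-case loss equals the empirical loss plus a norm of the coefficients, so robust training amounts to a single regularized fit \citep{SMK15,SKM19,BKM19}. Identities and bounds of this kind have been extended to many losses and transport costs \citep{Cranko21,WLM22,CLT24,GCK24}. They compare the two objectives at a fixed coefficient vector.

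Three papers on categorical features are closest to ours. \citet{Selvi22} formulate mixed-feature Wasserstein logistic regression as a convex program with exponentially many constraints, show that it is solvable in polynomial time, and give a cutting-plane method. Their Theorem~3 shows that no regularizer reproduces its objective. \citet[Theorem~4]{BSW23} extend this impossibility to nonconstant convex Lipschitz losses, including the hinge loss. \citet{Sun25} give each feature its own weight and calibrate the weights from the probability that the feature shifts. They solve the resulting problem through a formulation with one dynamic programming graph per data point, whose size depends on how finely the weights are rounded.

These papers leave two basic questions. The impossibility theorems concern the objective as a function, so they do not say how much the robust model \emph{gains} over regularization once both are optimized. It is also not known whether calibrated weights give any guarantee under the shift from which they were computed. We answer both questions. Our contributions are:
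\begin{itemize}
\item For support vector machines, we prove that the mixed-feature robust problem is solved exactly by one regularized problem whose size does not depend on the weights. The hinge loss is the only convex margin loss for which this holds (Theorem~\ref{thm:hinge}).

\item For logistic regression, we determine the largest possible gap at every level of risk: a robust value of $H(p)$ becomes at most $H(\min\{2p,1/2\})$ (Theorem~\ref{thm:logistic}). A single binary feature is already the worst case. Tuning the penalty does not improve the bound, and no other regularizer certifies a better factor than two (Theorem~\ref{thm:sharp}).

\item For calibration, we show that known shift probabilities lead to a weighted lasso with no radius to tune (Corollary~\ref{cor:lasso}). Every choice of Wasserstein weights made without the data can fail completely, even with the best radius (Theorem~\ref{thm:calibration}).
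\end{itemize}
The reduction depends on the shape of the feature space. Among convex bodies of dimension at least three with a strictly convex transport norm, it is exact only for ellipsoids (Theorem~\ref{thm:support}).

\textbf{Notation.} We write $[N]=\{1,\dots,N\}$ and use natural logarithms. The logistic loss is $l(t)=\log(1+e^{-t})$, and $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $\lip(f)$ is the Lipschitz constant of $f$.

\section{ROBUST AND REGULARIZED FORMULATIONS}

\subsection{Features and Ambiguity Set}

The training distribution $\widehat{\mathbb P}$ places mass $\pi_i>0$ on the data point $(\bm w^i,y^i)$, $i\in[N]$, with $y^i\in\{-1,+1\}$. Unless stated otherwise, our examples have $\pi_i=1/N$. The feature vector $\bm w=(w_1,\dots,w_K)$ ranges over a product $\mathcal W=\mathcal W_1\times\dots\times\mathcal W_K$ of blocks with metrics $d_k$. A \emph{score} is a function $f(\bm w)=\sum_k f_k(w_k)$. Each block is of one of three types.
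\begin{enumerate}
\item[(C)] $\mathcal W_k$ is a finite metric space and $f_k$ is arbitrary. This is a one-hot encoded categorical or ordinal feature.
\item[(N)] $\mathcal W_k=\R^{n_k}$, the metric comes from any norm, and $f_k$ is affine.
\item[(E)] $\mathcal W_k\subset\R^{n_k}$ is a solid ellipsoid, the metric comes from any norm, and $f_k$ is affine. For $n_k=1$ this is a bounded numerical feature.
\end{enumerate}
For $\bm\lambda\in\R^K_+$ we set $d_{\bm\lambda}(\bm w,\bm w')=\sum_k\lambda_kd_k(w_k,w_k')$.

\begin{definition}[Margin Loss]
\textnormal{A margin loss is a convex, nonincreasing function $L:\R\to\R$ with Lipschitz constant one and $\inf L=0<L(0)$.}
\end{definition}

\begin{definition}[Ambiguity Set]
\textnormal{A budget set is a compact convex set $\mathcal U\subset\R^K_+$ that contains a strictly positive vector and contains $\bm u'$ whenever $\bm 0\le\bm u'\le\bm u\in\mathcal U$. A shift is a random triple $(\bm w,\bm w',y)$ with $(\bm w,y)\sim\widehat{\mathbb P}$ and $\bm w'\in\mathcal W$. It is admissible if its displacement vector $(\E\,d_k(w_k,w_k'))_{k\in[K]}$ lies in $\mathcal U$. The ambiguity set consists of the laws of $(\bm w',y)$ under admissible shifts.}
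\end{definition}

The robust problem is
\begin{equation}\label{eq:rob}
\Vrob:=\inf_f R(f),\qquad R(f):=\sup_{\text{admissible shifts}}\E\,L(yf(\bm w')).
\end{equation}
The model of \citet{Sun25} is the following special case. The loss is $l$. There are $n$ scalar blocks $x_j$ of type (N) and $m$ blocks $\bm z_\ell$ of type (C) with the $0$--$1$ metric, so that $f=\beta_0+\bm\beta_{\rm x}^\top\bm x+\sum_\ell\bm\beta_{{\rm z}\ell}^\top\bm z_\ell$. The Wasserstein ball with weights $\gamma_j,\delta_\ell>0$ and radius $\epsilon>0$ corresponds to
\begin{equation}\label{eq:ball}
\mathcal U=\Big\{\bm u\ge\bm 0:\ \sum_{j\in[n]}\gamma_ju_j+\sum_{\ell\in[m]}\delta_\ell u_{n+\ell}\le\epsilon\Big\}.
\end{equation}

\subsection{A Regularized Problem of Linear Size}

Let $\sigma_{\mathcal U}(\bm\lambda)=\max_{\bm u\in\mathcal U}\bm\lambda^\top\bm u$. This function is nondecreasing and positively homogeneous. With $\widehat R(f)=\sum_i\pi_iL(y^if(\bm w^i))$, define
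\begin{equation}\label{eq:reg}
\Vreg:=\inf_f\ \widehat R(f)+\Omega(f),\qquad \Omega(f):=\sigma_{\mathcal U}\big(\lip(f_1),\dots,\lip(f_K)\big).
\end{equation}
Let $\range(\bm\beta_{{\rm z}\ell})$ be the largest minus the smallest coefficient of feature $\ell$, counting the coefficient $0$ of its reference category. For the ball \eqref{eq:ball},
\[
\Omega(f)=\epsilon\,\max\Big\{\max_{j\in[n]}\frac{|\beta_{{\rm x}j}|}{\gamma_j},\ \max_{\ell\in[m]}\frac{\range(\bm\beta_{{\rm z}\ell})}{\delta_\ell}\Big\}.
\]
With $c$ encoded categorical columns, problem \eqref{eq:reg} then has $N$ loss terms and $O(n+c)$ linear constraints, whatever the weights. The following lemma is a version of standard Wasserstein duality \citep{MEK18}. We prove it in Appendix~\ref{app:dual} to cover general budget sets.

\begin{lem}\label{lem:dual}
Every score $f$ satisfies $R(f)\le\widehat R(f)+\Omega(f)$. Moreover, there is $\bm\lambda\in\R^K_+$ such that
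\begin{equation}\label{eq:dual}
\sigma_{\mathcal U}(\bm\lambda)+\sum_{i\in[N]}\pi_ir_i\le R(f),\qquad r_i:=\sup_{\bm w\in\mathcal W}\big\{L(y^if(\bm w))-d_{\bm\lambda}(\bm w,\bm w^i)\big\}.
\end{equation}
\end{lem}

Thus every minimizer $\hat f$ of \eqref{eq:reg} satisfies
\begin{equation}\label{eq:sandwich}
\Vrob\le R(\hat f)\le\Vreg .
\end{equation}
An upper bound on $\Vreg$ in terms of $\Vrob$ is therefore a guarantee for $\hat f$ in the robust problem.

\section{REDUCTION TO REGULARIZATION}

\subsection{Clipping a Score}

For a fixed score, the first inequality of Lemma~\ref{lem:dual} can be very loose, because a large coefficient may act only on points that stay well classified after the shift. Our approach is to change the score. We flatten each block, at the price of moving every margin at most halfway toward its cost-adjusted worst case. One flattened score serves both labels and all data points.

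\begin{lem}[Clipping]\label{lem:clip}
For every score $f$ and every $\bm\omega\in\R^K_+$ there is a score $\tilde f$ with $\lip(\tilde f_k)\le\omega_k$ for all $k$ and
\begin{equation}\label{eq:clip}
2y\tilde f(\bm w)\ \ge\ yf(\bm w)+\inf_{\bm w'\in\mathcal W}\big\{yf(\bm w')+d_{\bm\omega}(\bm w,\bm w')\big\},\qquad\forall\,\bm w\in\mathcal W,\ y\in\{-1,+1\}.
\end{equation}
\end{lem}

The proof is in Appendix~\ref{app:clip}. On a categorical block we average the upper and lower Lipschitz envelopes. These envelopes go back to \citet{McShane34}, and \citet{LB04} use such averages to construct Lipschitz classifiers. Here the point is that the envelopes of a one-hot linear score are again one-hot linear scores. On an ellipsoid this is false, and we use a reflection.

\subsection{Exact Reduction for the Hinge Loss}

\begin{theorem}[Exact Reduction]\label{thm:hinge}
Let $L$ be a margin loss, and let $b=\inf\{t:L(t)=0\}\in(0,\infty]$.
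\begin{enumerate}
\item[(a)] If $a\ge0$ and $L(t)\ge a-t$ for all $t$, then every instance satisfies
\[
\Vrob\le\Vreg\le\frac{2}{1+a/b}\,\Vrob .
\]
The factor is best possible if $b<\infty$ and $L(-b)=a+b$.
\item[(b)] The equality $\Vrob=\Vreg$ holds on all instances if and only if $b<\infty$ and $L(t)=\max\{b-t,0\}$. In that case every minimizer of \eqref{eq:reg} solves \eqref{eq:rob}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hinge}. For example, the smooth hinge loss has $a=1/2$ and $b=1$, and its sharp factor is $4/3$. Part (b) is consistent with the impossibility theorem of \citet{BSW23}. The two objectives are different functions, but they agree at a common minimizer.

\subsection{The Sharp Bound for Logistic Regression}

For the logistic loss, Theorem~\ref{thm:hinge} gives the factor two. This is uninformative once $\Vrob\ge\frac12\log2$, since the zero score has loss $\log 2$. Our main result is the exact worst case at each level of risk. As $0\le\Vrob\le\log2$, there is a unique $p\in[0,1/2]$ with $\Vrob=H(p)$. One can read $p$ as the rate of label noise that would cause the same loss.

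\begin{theorem}[Doubling Bound]\label{thm:logistic}
Let $L=l$ and $\Vrob=H(p)$ with $p\in[0,1/2]$. Then, for any blocks, dataset, and budget set,
\[
H(p)\ \le\ \Vreg\ \le\ H\big(\min\{2p,1/2\}\big).
\]
\end{theorem}

The proof, in Appendix~\ref{app:logistic}, combines Lemma~\ref{lem:clip} at a level that depends on $p$ with a two-point inequality for the logistic loss. The theorem also gives a certificate. If a regularized fit has value $H(\hat p)$ with $\hat p\le1/2$, then no score has worst-case loss below $H(\hat p/2)$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $L=l$, let $p\in(0,1/2]$, and consider the ball \eqref{eq:ball} with radius $p$.
\begin{enumerate}
\item[(a)] There is an instance with one binary feature for which $\Vrob=H(p)$ and $\Vreg=H(\min\{2p,1/2\})$.
\item[(b)] For every $\eta>0$ there is an instance with $\Vrob\le H(p)$ on which, for every $\alpha>0$, every minimizer $f$ of $\widehat R+\alpha\Omega$ has $R(f)\ge H(\min\{2p/(1+2\eta),1/2\})$.
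\item[(c)] Take two binary features of weight $1/2$. Let $\mathfrak R$ be any function of the score such that $R\le\widehat R+\mathfrak R$ for all datasets consisting of one point of each label. On one such dataset, $\inf_f\{\widehat R(f)+\mathfrak R(f)\}\ge(2-o(1))\Vrob$ as $p\to0$, uniformly in $\mathfrak R$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. In part (c), $\mathfrak R$ may be nonconvex and may depend on $p$. Solving the robust logistic problem exactly can thus improve on regularization, and Theorems~\ref{thm:logistic} and~\ref{thm:sharp} determine by how much.

\section{PARAMETER CALIBRATION}

The calibration of \citet{Sun25} starts from the probability $\rho_{{\rm z}\ell}$ that categorical feature $\ell$ is unchanged at deployment, and from a Laplace shift of scale $b_j$ on numerical feature $j$. Assuming that features shift independently, they convert these numbers into the weights of a ball by a likelihood ratio test. The radius is left to the user.

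The same information can be imposed directly. We allow every shift that changes feature $\ell$ with probability at most $1-\rho_{{\rm z}\ell}>0$ and moves feature $j$ by at most $b_j>0$ in expected absolute value. The budget set is then a box, as in the ambiguity sets of \citet{COB23}. It admits the independent shift above, as well as arbitrary dependence among the changes, the features, and the label. The support function of a box is linear on $\R^K_+$, so \eqref{eq:sandwich} and Theorems~\ref{thm:hinge} and~\ref{thm:logistic} give the following.

\begin{corollary}[Weighted Lasso]\label{cor:lasso}
For this box, let $\hat f$ minimize
\begin{equation}\label{eq:lasso}
\widehat R(f)+\sum_{j\in[n]}b_j|\beta_{{\rm x}j}|+\sum_{\ell\in[m]}(1-\rho_{{\rm z}\ell})\range(\bm\beta_{{\rm z}\ell}).
\end{equation}
For the hinge loss, $\hat f$ is minimax optimal. For the logistic loss, if the minimax value is $H(p)$ with $p\le1/2$, then $\hat f$ has loss at most $H(\min\{2p,1/2\})$ under every admissible shift.
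\end{corollary}

\citet{XCM10} derive the lasso from feature-wise perturbations of numerical data. In Corollary~\ref{cor:lasso}, the perturbed features must remain valid categories. The next theorem shows that a single ball with weights computed from the $\rho_{{\rm z}\ell}$ has no comparable guarantee, even if the shift is independent and its probabilities are known exactly.

\begin{theorem}[Failure of Fixed Weights]\label{thm:calibration}
Let $L=l$, $q\in(0,1/4)$, and $m\ge1+(24/q)^2$. Suppose that there are $m$ binary features, each flipped independently with probability $q$ at deployment. For every weight vector $\bm\delta>\bm 0$ there is a dataset of $2(m-1)$ points with the following properties.
\begin{enumerate}
\item[(a)] For every radius $\epsilon>0$, every minimizer of \eqref{eq:rob} over the ball \eqref{eq:ball} has deployment loss at least
\[
H\Big(\frac12-\frac{12}{q\sqrt{m-1}}\Big)=\log2-O\Big(\frac1{q^2m}\Big).
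\]
\item[(b)] Every minimizer of \eqref{eq:lasso} with $\rho_{{\rm z}\ell}=1-q$ has deployment loss at most $H(2q)$.
\end{enumerate}
\end{theorem}

Here the deployment loss is the expected loss after the flips are applied to $\widehat{\mathbb P}$. The proof is in Appendix~\ref{app:calibration}. A ball makes all features share one budget, and so it rewards spreading the score over many features. Independent noise acts on all of them at once. The theorem is a worst-case statement and does not conflict with the gains that \citet{Sun25} report on benchmark data.

\section{ROLE OF THE SUPPORT}

The penalty $\Omega$ does not depend on where the boundary of a numerical block lies. One might therefore expect Theorem~\ref{thm:hinge} to hold for any convex support. It does not, and for strictly convex norms type (E) is the only possibility in dimension three or more.

\begin{theorem}[Characterization of Supports]\label{thm:support}
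Consider affine scores on a single compact convex block $\mathcal W\subset\R^n$ with nonempty interior, where $n\ge3$. Let the transport norm be strictly convex, $L(t)=\max\{1-t,0\}$, and $\mathcal U=[0,\epsilon]$. Then $\Vrob=\Vreg$ for all finitely supported $\widehat{\mathbb P}$ and all $\epsilon>0$ if and only if $\mathcal W$ is an ellipsoid.
\end{theorem}

The proof, in Appendix~\ref{app:support}, uses a classical characterization of ellipsoids by their shadow boundaries. All our results concern additive scores and binary labels. We make no claim about interaction terms or multiclass models.

\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{PROOFS}

We use the following elementary facts about the logistic loss. For all $t\in\R$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:tangent}
l(-t)=l(t)+t,\qquad l(t)+\alpha t\ge H(\alpha).
\end{equation}
For $\alpha\in(0,1)$, equality holds exactly at $t=\log((1-\alpha)/\alpha)$. Consequently,
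\begin{equation}\label{eq:min}
\min_{t\ge0}\ \{l(t)+\alpha t\}=H(\min\{\alpha,1/2\}),\qquad\forall\,\alpha>0.
\end{equation}

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}

\begin{proof}
We have $L(yf(\bm w'))\le L(yf(\bm w))+\sum_k\lip(f_k)d_k(w_k,w_k')$. Taking expectations proves the first claim. In particular, $R(f)$ is finite.

Let $A\subset\R^K\times\R$ be the set of pairs $(\bm u,v)$ for which some shift has displacement vector at most $\bm u$ and expected loss at least $v$. Mixing shifts shows that $A$ is convex. It is disjoint from the convex set $B=\mathcal U\times(R(f),\infty)$. Hence there is $(\bm\lambda,\mu)\ne\bm 0$ with
\[
\mu v-\bm\lambda^\top\bm u\le\mu v'-\bm\lambda^\top\bm u',\qquad\forall\,(\bm u,v)\in A,\ (\bm u',v')\in B.
\]
The set $A$ is closed under increasing $\bm u$ and decreasing $v$, so $\bm\lambda\ge\bm 0$ and $\mu\ge0$. If $\mu=0$, taking $\bm u=\bm 0$ and a strictly positive $\bm u'$ gives $\bm\lambda=\bm 0$, a contradiction. We may therefore take $\mu=1$, and then $v-\bm\lambda^\top\bm u\le R(f)-\sigma_{\mathcal U}(\bm\lambda)$ on $A$. Apply this to the shifts that send each $\bm w^i$ to one destination, and take the supremum over the $N$ destinations. This gives \eqref{eq:dual}.
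\end{proof}

\subsection{Proof of Lemma \ref{lem:clip}}\label{app:clip}

\begin{proof}
Since $\mathcal W$ is a product, both sides of \eqref{eq:clip} are sums over blocks. It suffices to treat one block, and we drop the index $k$.

\textbf{Type (C).} Define
\[
f^{\downarrow}(w)=\min_{w'}\{f(w')+\omega d(w,w')\},\qquad f^{\uparrow}(w)=\max_{w'}\{f(w')-\omega d(w,w')\}.
\]
Both functions are $\omega$-Lipschitz, and $f^\downarrow\le f\le f^\uparrow$. Let $\tilde f=(f^\downarrow+f^\uparrow)/2$. Then $2\tilde f\ge f+f^\downarrow$ and $-2\tilde f\ge-f-f^\uparrow$. These are the cases $y=1$ and $y=-1$ of \eqref{eq:clip}.

\textbf{Type (N).} If $\lip(f)\le\omega$, take $\tilde f=f$ and bound the infimum by its value at $w'=w$. Otherwise the infimum is $-\infty$ for both labels, and we take $\tilde f=0$.

\textbf{Type (E).} After an affine change of coordinates, the block is the Euclidean unit ball, and its metric comes from some norm $\|\cdot\|$. Write $f(w)=\beta_0+\beta^\top w$. Let $\tilde\beta$ be the Euclidean projection of $\beta$ onto $\{\beta':\|\beta'\|_*\le\omega\}$, and set
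\[
\tilde f(w)=\beta_0+\tilde\beta^\top w,\qquad v=\beta-\tilde\beta.
\]
Then $\lip(\tilde f)\le\omega$. The optimality condition for the projection gives $\tilde\beta^\top v=\omega\|v\|$.

Let $y=1$. If $v^\top w\le0$, then $\tilde f(w)\ge f(w)$ and \eqref{eq:clip} follows. Otherwise put $t=2v^\top w/\|v\|_2^2>0$. The reflected point $w'=w-tv$ lies in the ball, and
\[
f(w')+\omega\|w-w'\|=f(w)-t\beta^\top v+t\tilde\beta^\top v=f(w)-2v^\top w=2\tilde f(w)-f(w).
\]
This proves \eqref{eq:clip}. The construction sends $-f$ to $-\tilde f$, which gives the case $y=-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hinge}}\label{app:hinge}

\begin{proof}
\textbf{Upper bound.} Fix a score $f$, take $\bm\lambda$ and $r_i$ from Lemma~\ref{lem:dual}, and let $t_i=y^if(\bm w^i)$. Then $r_i\ge L(t_i)\ge0$. Since $L(t)\ge a-t$, the definition of $r_i$ gives
\[
\inf_{\bm w}\{y^if(\bm w)+d_{\bm\lambda}(\bm w,\bm w^i)\}\ge a-r_i.
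\]
Let $\tilde f$ come from Lemma~\ref{lem:clip} with $\bm\omega=\bm\lambda$. Set $\theta=1/(1+a/b)$ and $g=2\theta\tilde f$. Then
\[
\Omega(g)\le2\theta\sigma_{\mathcal U}(\bm\lambda),\qquad y^ig(\bm w^i)\ge\theta(t_i+a-r_i).
\]
We claim that $L(\theta t_i+\theta a)\le\theta L(t_i)$. If $b<\infty$, this follows from convexity, because $\theta a=(1-\theta)b$ and $L(b)=0$. If $b=\infty$, then $\theta=1$ and it follows from monotonicity. As $L$ is nonincreasing and $1$-Lipschitz,
\[
L(y^ig(\bm w^i))\le\theta L(t_i)+\theta r_i\le2\theta r_i.
\]
By \eqref{eq:dual}, $\widehat R(g)+\Omega(g)\le2\theta R(f)$. Taking the infimum over $f$ proves the upper bound in (a), and the lower bound follows from Lemma~\ref{lem:dual}. For $L(t)=\max\{b-t,0\}$ we may take $a=b$, which gives equality. The claim about minimizers then follows from \eqref{eq:sandwich}.

\textbf{The one-bit instance.} Take one binary feature of weight one, the data points $(z,y)=(1,+1)$ and $(0,-1)$, and a radius $\epsilon\le1/2$. A score with margins $t_1,t_0$ has penalty $\epsilon|t_1+t_0|$. By convexity and monotonicity of $L$,
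\begin{equation}\label{eq:bitreg}
\Vreg=\min_{t\ge0}\{L(t)+2\epsilon t\}.
\end{equation}
An admissible shift flips mass at most $\epsilon$. The score with both margins equal to $t\ge0$ therefore gives
\begin{equation}\label{eq:bitrob}
\Vrob\le L(t)+\epsilon\big(L(-t)-L(t)\big).
\end{equation}
Let $t_\epsilon$ attain the minimum in \eqref{eq:bitreg}. As $\epsilon\to0$ we have $L(t_\epsilon)\le\Vreg\to\inf L=0$, so $\liminf t_\epsilon\ge b$.

If $b<\infty$, then \eqref{eq:bitrob} at $t=b$ gives $\Vrob\le\epsilon L(-b)$, while $\Vreg\ge2\epsilon t_\epsilon$. No factor below $2b/L(-b)$ is thus possible. This completes (a).

Finally, suppose that $\Vrob=\Vreg$ for all $\epsilon$. Then \eqref{eq:bitrob} at $t_\epsilon$ gives $L(-t_\epsilon)-L(t_\epsilon)\ge2t_\epsilon$, so $L$ has slope $-1$ on $[-t_\epsilon,t_\epsilon]$. Hence it has slope $-1$ on $(-b,b)$. Since $L\ge0$, we have $b<\infty$. Convexity and the Lipschitz bound extend this slope to $(-\infty,b)$. Thus $L(t)=\max\{b-t,0\}$.
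\end{proof}

\subsection{Proof of Theorem \ref{thm:logistic}}\label{app:logistic}

We first establish the scalar inequality on which the proof rests.

\begin{lem}\label{lem:scalar}
Let $p\in(0,1/4)$, and set $h_1=\log\frac{1-p}{p}$, $h_2=\log\frac{1-2p}{2p}$, and $s=h_2/h_1\in(0,1)$. For every $t\in\R$,
\begin{equation}\label{eq:scalar}
l\Big(s\big[(1-p)t+H(p)-l(t)\big]\Big)\le l(h_2)+2s\big(l(t)-l(h_1)\big).
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
Define
\[
v=\frac{e^{-l(t)}}{1-p}\in\Big(0,\frac1{1-p}\Big),\qquad X=\frac{1-(1-p)v}{p},\qquad Z=X^{1-p}v^p.
\]
Then $t=h_1+\log(v/X)$ and $l(t)=l(h_1)-\log v$. Since $H(p)=l(h_1)+ph_1$, the square bracket in \eqref{eq:scalar} equals $h_1+\log(v^2/Z)$. We exponentiate \eqref{eq:scalar} and multiply by $(1-2p)v^{2s}$. It becomes
\[
F(v):=(1-2p)v^{2s}+2pZ^s\le1.
\]
The function $F$ is continuous on $[0,1/(1-p)]$, with $F(0)=0$ and $F(1)=1$. In the interior,
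\begin{equation}\label{eq:derivative}
\frac{vF'(v)}{2s}=(1-2p)v^{2s}-\frac{Z^s}{X}\big[(1-2p)v+p(v-1)\big].
\end{equation}
The function $v\mapsto X^{1-s}$ is concave and equals $1$ at $v=1$. Its value at $v=0$ is
\[
p^{s-1}\ge e^{(1-s)h_1}=e^{h_1-h_2}=\frac{2(1-p)}{1-2p}>2.
\]
By concavity,
\begin{equation}\label{eq:chord}
X^{1-s}\ge2-v\quad\text{for }v\le1,\qquad X^{1-s}\le2-v\quad\text{for }v\ge1.
\end{equation}

\textbf{The range $1<v<1/(1-p)$.} Here $0<X<1<v<2$, so $Z\ge X$. By \eqref{eq:derivative} and \eqref{eq:chord},
\[
\frac{vF'(v)}{2s}\le(1-2p)\big(v^{2s}-vX^{s-1}\big)\le(1-2p)\,v\Big(v-\frac1{2-v}\Big)<0.
\]
Thus $F\le F(1)=1$ on this range.

\textbf{The range $0\le v\le1$.} Suppose that the maximum of $F$ on $[0,1]$ exceeds one. It is then attained at some $v\in(0,1)$ with $F'(v)=0$. Here $v<1<X$, so $Z\le X$, and \eqref{eq:derivative} gives
\[
(1-2p)v^{2s}\le\frac{Z^s}{X}(1-2p)v\le X^{s-1}(1-2p)v.
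\]
Using $Z\le X$ again and then \eqref{eq:chord},
\[
F(v)\le X^{s-1}\big[(1-2p)v+2pX\big]=X^{s-1}(2-v)\le1.
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logistic}]
The lower bound follows from Lemma~\ref{lem:dual}. If $p\ge1/4$, the zero score gives the upper bound. We show that, for $p\in(0,1/4)$, the inequality $\Vrob\le H(p)$ implies $\Vreg\le H(2p)$. The case $\Vrob=0$ then follows by letting $p\to0$.

Let $h_1,h_2,s$ be as in Lemma~\ref{lem:scalar}. Fix a score $f$, take $\bm\lambda$ and $r_i$ from Lemma~\ref{lem:dual}, and set $\bm\omega=\bm\lambda/(1-p)$. By \eqref{eq:tangent}, $l(t)\ge H(p)-(1-p)t$ for all $t$. The definition of $r_i$ therefore gives
\[
(1-p)\inf_{\bm w}\{y^if(\bm w)+d_{\bm\omega}(\bm w,\bm w^i)\}\ge H(p)-r_i.
\]
Also $0<l(y^if(\bm w^i))\le r_i<\infty$. Hence $r_i=l(t_i)$ for a unique real $t_i$, and $y^if(\bm w^i)\ge t_i$.

Let $\tilde f$ come from Lemma~\ref{lem:clip} with this $\bm\omega$, and set $g=2s(1-p)\tilde f$. Then $\lip(g_k)\le2s\lambda_k$, and \eqref{eq:clip} gives
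\[
y^ig(\bm w^i)\ge s\big[(1-p)t_i+H(p)-l(t_i)\big].
\]
By Lemma~\ref{lem:scalar} and monotonicity, $l(y^ig(\bm w^i))\le l(h_2)+2s(r_i-l(h_1))$. We average over $i$, add $\Omega(g)\le2s\sigma_{\mathcal U}(\bm\lambda)$, and apply \eqref{eq:dual}:
\[
\Vreg\le\widehat R(g)+\Omega(g)\le l(h_2)+2s\big(R(f)-l(h_1)\big).
\]
Now take the infimum over $f$ and use $\Vrob\le H(p)=l(h_1)+ph_1$. This yields
\[
\Vreg\le l(h_2)+2sph_1=l(h_2)+2ph_2=H(2p).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
\textbf{Part (a).} Take the one-bit instance of Appendix~\ref{app:hinge} with $\epsilon=p$. Equations \eqref{eq:tangent}--\eqref{eq:bitrob} give $\Vreg=H(\min\{2p,1/2\})$ and $\Vrob\le H(p)$. Conversely, flip the feature with probability $p$, independently of the data. A point with margin $t$ then has expected loss $l(t)+pt\ge H(p)$. Hence $\Vrob=H(p)$.

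\textbf{Part (b).} Add to this instance an unbounded numerical feature of weight one, with value $x=\eta y$. Scores with $\beta_{\rm x}=0$ show that $\Vrob\le H(p)$. Put $\Lambda=\max\{|\beta_{\rm x}|,|\beta_{\rm z}|\}$, so that $\Omega=p\Lambda$. The two margins sum to $2\eta\beta_{\rm x}+\beta_{\rm z}$, and the intercept can make them equal. Thus
\[
\Vreg=\min_{\Lambda\ge0}\Big\{l\Big(\frac{(1+2\eta)\Lambda}{2}\Big)+p\Lambda\Big\}=H\Big(\min\Big\{\frac{2p}{1+2\eta},\frac12\Big\}\Big).
\]
A minimizer $f$ of $\widehat R+\alpha\Omega$ has $\beta_{\rm x}=\Lambda$. Otherwise, raising $\beta_{\rm x}$ to $\Lambda$ would increase both margins without changing $\Omega$. Move mass $\tau$ of the positive point by $-p/\tau$ in the numerical coordinate. This shift is admissible, and the increase in loss tends to $p\Lambda$ as $\tau\to0$. Therefore $R(f)\ge\widehat R(f)+\Omega(f)\ge\Vreg$.

\textbf{Part (c).} Let $p\le1/4$, and take the data points $((1,1),+1)$ and $((0,0),-1)$. Consider the score $h(z_1+z_2-1)$ with $h=\log((1-p)/p)$. At distance $d\in\{0,1/2,1\}$ from either data point, its loss is $l((1-2d)h)\le l(h)+dh$, by convexity and \eqref{eq:tangent}. Hence $\Vrob\le l(h)+ph=H(p)$.

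Since $R\ge\widehat R$, we have $\mathfrak R\ge0$. It suffices to consider scores with $\widehat R(f)\le2H(p)$. Both margins of such a score are at least
\[
T:=l^{-1}(4H(p))=(1-o(1))\log(1/p).
\]
If $f(1,0)\ge0$, consider a dataset whose positive point is $(1,0)$, and move mass $2p$ from that point to $(0,0)$. If $f(1,0)<0$, consider a dataset whose negative point is $(1,0)$, and move mass $2p$ from that point to $(1,1)$. Either move costs $p$ and raises the loss by at least $2p(T-\log2)$. The assumption on $\mathfrak R$ gives $\mathfrak R(f)\ge2p(T-\log2)=(2-o(1))H(p)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:calibration}}\label{app:calibration}

\begin{proof}
Encode the features by $\pm1$. After relabeling them and rescaling $\bm\delta$ and $\epsilon$ together, we may assume that $\delta_j\ge\delta_1=1$ for all $j$. Let $k=m-1$, let $A\in\{5,6\}$ have the parity of $k$, and fix a vector in $\{-1,1\}^k$ whose entries sum to $A$. For each of its $k$ cyclic rotations $\bm a$ and each label $y$, include the data point $\bm z=y\,(1,\bm a)$ with label $y$. Under $\widehat{\mathbb P}$,
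\[
\E y=0,\qquad yz_1=1,\qquad y\sum_{j\ge2}z_j=A,\qquad \E[yz_j]=A/k\quad(j\ge2).
\]

\textbf{The lasso.} At the score $tz_1$ with $t\ge0$, objective \eqref{eq:lasso} equals $l(t)+2qt$. Its optimal value is therefore at most $H(2q)$. The deployment shift is admissible for the box, so Lemma~\ref{lem:dual} proves (b).

\textbf{Robust minimizers give little weight to the first feature.} Minimizers exist, because the ball contains a distribution with full support, which makes the finite convex function $R$ coercive. Let $f=\beta_0+\sum_j\beta_jz_j$ be a minimizer, and put
\[
\mu=\frac Ak\sum_{j\ge2}\beta_j,\qquad\nu=\Big(\sum_{j\ge2}\beta_j^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $|\mu|\le6\nu/\sqrt k$. We claim that $\beta_1\le3|\mu|$.

The score $(t/A)\sum_{j\ge2}z_j$ with $t\ge0$ has all margins equal to $t$ and penalty at most $2\epsilon t/5$. By Lemma~\ref{lem:dual} and \eqref{eq:min},
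\begin{equation}\label{eq:competitor}
R(f)\le H(\min\{2\epsilon/5,1/2\}).
\end{equation}
Suppose that $\beta_1>3|\mu|$. Then $t:=\beta_1+\mu>0$ and $\mu-\beta_1<-t/2$. Flip the first feature with probability $\tau=\min\{\epsilon,1\}$, independently of the data. This shift is admissible. The mean margin is $t$ without the flip and $\mu-\beta_1$ with it. By Jensen's inequality and \eqref{eq:tangent},
\[
R(f)\ge(1-\tau)l(t)+\tau\,l(-t/2)\ge l(t)+\tau t/2.
\]
If $\epsilon<1$, the right-hand side is at least $H(\epsilon/2)>H(2\epsilon/5)$. If $\epsilon\ge1$, it exceeds $\log2$, since $t>0$. Both contradict \eqref{eq:competitor}, and the claim follows.

\textbf{Deployment loss.} Let $S$ be the margin of $f$ at deployment. By the claim,
\[
\E S=(1-2q)(\beta_1+\mu)\le4|\mu|\le24\nu/\sqrt k.
\]
Flipping a feature with probability $q$ is the same as replacing it by a uniform sign with probability $2q$. We can therefore write $S=S_0+T$, where $T=\sum_{j\ge2}B_j\beta_je_j$ collects the replaced features among $j\ge2$. Here the $B_j$ are independent Bernoulli variables with mean $2q$, and the $e_j$ are independent uniform signs, independent of $(S_0,(B_j)_j)$. In particular, $(S_0,T)$ and $(S_0,-T)$ have the same law.

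The function $\psi(t)=l(t)+t/2$ is even and convex, so $2\psi(T)\le\psi(S_0+T)+\psi(S_0-T)$. Hence $\E\psi(S)\ge\E\psi(T)\ge\psi(\E|T|)$. Jensen's inequality over the $B_j$ and Khinchin's inequality $\E|\sum_{j\ge2}\beta_je_j|\ge\nu/\sqrt2$ \citep{Szarek76} give $\E|T|\ge\sqrt2\,q\nu\ge q\nu$. Therefore
\[
\E\,l(S)\ge\psi(q\nu)-\frac{12\nu}{\sqrt k}=l(q\nu)+\Big(\frac12-\frac{12}{q\sqrt k}\Big)q\nu\ge H\Big(\frac12-\frac{12}{q\sqrt k}\Big).
\]
The last step uses \eqref{eq:tangent} and $k\ge(24/q)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:support}}\label{app:support}

We use Marchaud's refinement of Blaschke's theorem on shadow boundaries (\citealp{Marchaud59}; see \citealp{Soltan19}, for general dimension). It implies the following. Let $\mathcal W\subset\R^n$, $n\ge3$, be a convex body. If for every direction some hyperplane meets all chords of $\mathcal W$ in that direction, including those that are single points, then $\mathcal W$ is an ellipsoid.

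\begin{proof}
For an ellipsoid, the equality is Theorem~\ref{thm:hinge}. Suppose that $\mathcal W$ is not an ellipsoid. Choose $v$ with $\|v\|=1$ such that no hyperplane meets all chords parallel to $v$. For $y\in\{-1,+1\}$, let
\[
E_y=\{w\in\mathcal W:\ w+tyv\notin\mathcal W\text{ for all }t>0\}.
\]
Each of these chords joins a point of $E_{-1}$ to a point of $E_{+1}$.

The convex sets $\conv E_{+1}+\{tv:t>0\}$ and $\conv E_{-1}$ intersect. Otherwise, separation would give a nonconstant affine function that is nonnegative on $E_{+1}$ and nonpositive on $E_{-1}$, and its zero set would meet every chord. Hence there are finitely supported distributions on $E_{+1}$ and $E_{-1}$ whose means satisfy $\mu_{-1}-\mu_{+1}=2\epsilon v$ for some $\epsilon>0$. Form $\widehat{\mathbb P}$ by giving them labels $+1$ and $-1$ and mass $1/2$ each, and use this $\epsilon$ as the radius. Then $\E y=0$ and $\E[yw]=-\epsilon v$. Every affine score with slope $\beta$ satisfies
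\[
\widehat R(f)+\Omega(f)\ge1+\epsilon\beta^\top v+\epsilon\|\beta\|_*\ge1,
\]
so $\Vreg=1$.

Let $D$ be the set of vectors $\E[yw']$ over admissible shifts. It is convex, and it is compact because $\mathcal W$ is compact. Suppose that $0\in D$. Then $\zeta=y(w'-w)$ satisfies $\E\zeta=\epsilon v$ and $\E\|\zeta\|\le\epsilon$. By strict convexity of the norm, $\zeta$ is almost surely a nonnegative multiple of $v$. Since $w\in E_y$, this forces $\zeta=0$, a contradiction.

Thus $0\notin D$, and some $\beta$ has $\min_{u\in D}\beta^\top u>0$. Scale $\beta$ so that $|\beta^\top w|\le1$ on $\mathcal W$. The hinge loss of the score $\beta^\top w$ is then $1-y\beta^\top w$ everywhere on $\mathcal W$. Hence $\Vrob\le1-\min_{u\in D}\beta^\top u<1=\Vreg$.
\end{proof}

\end{document}
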